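# Real-Time Capacity Allocation in Flexible Production Networks: Under Poisson Demand, the Worst Network Is a Single Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fill rates that a flexible network can deliver are known when a whole period's demand is observed before capacity is allocated. We determine how much of this service can be guaranteed when each order must be assigned on arrival and plants store and replenish their capacity over time. Orders have unit size and arrive as independent, stationary Poisson streams. Each plant is a finite-state Markov system that may discard capacity. We prove that the best guarantee valid for all networks equals the best guarantee for a plant operating alone, and that it holds on every link simultaneously.

For storable capacity and base-stock replenishment with exponential production or lead times, discarding is unnecessary and a one-dimensional recursion gives the optimal factor. Suppose the mean lead time is one period. To retain a fraction $1-\delta$ of the service of $s$ units of per-period capacity, with $\delta\le e^{-s}$, a base stock of $\log_{1+1/s}(s^{-1}\log(1/\delta))+O(s)$ is sufficient in every network and necessary in the worst one. The same law holds against the hindsight optimum within a single period.

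*Key words:* Production Networks; Fill Rate Targets; Storable Capacity; Online Allocation; Loss Networks

## 1. Introduction

A firm that shares plants among products must decide whether its capacity can support the service levels it has promised. Lyu et al. (2019) answered this question for any flexibility structure. Their planner collects all the orders of a period, solves a flow problem, and forfeits unused capacity. We call this the *batch model*.

Many networks work differently. A service parts provider assigns each request to a warehouse immediately, and the part is replaced after a lead time. A manufacturer builds stock during quiet spells and draws it down later. In such systems the overflow from one plant changes the load on the others, and the state space grows exponentially with the number of plants. Lyu et al. left multi-period models with storable capacity open. We study the following question: **If a network passes the batch capacity test, what service can it guarantee when orders are allocated in real time?**

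One might expect the worst case to involve a large network with long cascades of overflow. For unit-size Poisson orders, we show that it involves one plant. Our contributions are as follows.

(1) For each finite-state Markov plant that may discard capacity, and each batch capacity $s$, we define a number $\alpha^*(s)$ through a single-plant linear program. In every network, each batch link flow can be delivered online up to any factor below the $\alpha^*$ of its own plant. No factor above $\alpha^*$ can be guaranteed (Theorem 1).

(2) We solve this program for birth–death plants with nondecreasing replenishment rates, which include storable capacity and base-stock replenishment. The optimal rule cuts a gamma distribution into intervals, one for each positive stock level (Theorem 2). With $s=1$ and a base stock of four, the guaranteed relative loss is about $9\times10^{-6}$. The corresponding figure for state-independent routing is $1.5\%$.

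(3) For base-stock plants with exponential lead times, we find the stock required in two regimes (Theorem 3). For very small losses it obeys the doubly logarithmic law in the abstract. For large plants in a moderate-deviation regime, the required safety stock is asymptotically $(\sqrt5-1)/2\approx0.618$ times that of state-independent routing.

(4) The doubly logarithmic law, including its leading constant, also describes sequential allocation within one period, where the batch model is exactly the hindsight benchmark (Theorem 4).

Section 2 reviews earlier work. Section 3 gives the model and the allocation policy, Section 4 treats capacity configuration, and Section 5 treats a single period. Section 6 concludes. The proofs are in the appendix.

## 2. Literature Review

Zhong et al. (2018) characterized the attainable fill rates for one pooled resource. Lyu et al. (2019) extended the characterization to networks, and Jiang et al. (2023) treated more general service measures. All three allocate after observing demand. Shi et al. (2019) and Asadpour et al. (2020) studied dynamic allocation, with the aim of designing good sparse networks. Here the network is arbitrary.

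Base-stock networks with lateral transshipments are commonly evaluated by *approximating* the locations as independent (Axsäter 1990, Kranenburg and van Houtum 2009), as in the reduced-load method for loss networks (Kelly 1991). Under our policy this independence is exact. Routing that ignores the state also gives independence, and leads to guarantees through the Erlang formula (Levi and Radovanović 2010). Theorem 2 replaces the Erlang factor by the best possible factor relative to the batch model. Comparisons with independent chains appear in stationary matching (Kessel et al. 2022). Our dummy orders are related to the attenuation used in online rounding to make availability probabilities exact (e.g., Ma 2018).

We rely on the Poisson–exponential duality of Dütting et al. (2026, Theorem 3.1). It equates the expected size of a maximum matching under Poisson demand with an expected flow value under deterministic demand and exponential capacities. A weighted version appears in *(Almost) Tight Bounds for Weighted Online Stochastic Matching* (2026). Proposition 1 restates this duality, and we do not claim it as new. Those papers use it for finite-horizon online matching. Our contribution is to couple the dual capacities with the states of replenished plants, and to prove that the resulting guarantee is optimal.

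Doubly logarithmic bounds originate in the power of two choices (Azar et al. 1999). Bansal et al. (2026) obtained an $O(\log\log n)$ ratio for maximum load when unit jobs are random edges of any known $n$-vertex graph. Our guarantees concern individual link flows. They allow any number of eligible plants and overloaded networks, and they do not depend on network size.

## 3. Model Formulation and Capacity Allocation

### 3.1. Problem Definition and Transformation

Let $\mathcal I$ be the products, $\mathcal J$ the plants, and $\mathcal E\subseteq\mathcal I\times\mathcal J$ the links. Unit orders for product $i$ arrive as a Poisson process of rate $\lambda_i>0$ per period, independently across products. For demands $\boldsymbol x$ and capacities $\boldsymbol c$, put
$$\mathcal Z(\boldsymbol x,\boldsymbol c)=\Big\{\boldsymbol z\in\mathbb R_+^{\mathcal E}:\ \sum_j z_{ij}\le x_i\ \forall i,\quad \sum_i z_{ij}\le c_j\ \forall j\Big\}.$$

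**The batch model.** Let $\boldsymbol X$ be one period's demand and $\boldsymbol S$ a vector of integer capacities. Plants with $S_j=0$ are deleted. The attainable expected link flows form the set
$$\mathcal Y(\boldsymbol S)=\{\mathbf E[\boldsymbol D(\boldsymbol X)]:\ \boldsymbol D(\boldsymbol X)\in\mathcal Z(\boldsymbol X,\boldsymbol S)\}.$$
By Theorem 1 of Lyu et al. (2019), some $\boldsymbol y\in\mathcal Y(\boldsymbol S)$ meets the fill rate targets $\sum_j y_{ij}\ge\beta_i\lambda_i$ if and only if
$$\sum_{i\in U}\beta_i\lambda_i\le\mathbf E\Big[\max_{\boldsymbol z\in\mathcal Z(\boldsymbol X,\boldsymbol S)}\sum_{i\in U}\sum_j z_{ij}\Big]\qquad\forall U\subseteq\mathcal I.\tag{1}$$

**The real-time model.** A plant has a finite state space $\Omega$. Between orders its state follows a Markov generator $Q$, driven by clocks that are independent of the orders and of the other plants. In a state $\omega$ of a nonempty set $\Omega_+\subseteq\Omega$, it can serve an order, after which it moves to $\nu(\omega)$. We assume:

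- **(A1)** Only finitely many orders can be served without an intervening $Q$-transition.
- **(A2)** The $Q$-transitions and the moves $\omega\to\nu(\omega)$ together make $\Omega$ irreducible.

Plants may differ from one another. The state can record stock, outstanding replenishments, a bounded backlog of accepted orders, or breakdowns.

An *online policy* assigns each order on arrival to a linked plant that can serve it, or rejects it. The policy may randomize but cannot see the future. It may also discard capacity by having a plant serve a *dummy order*. The flow on a link is the lower limit, as $T\to\infty$, of the expected number of real orders served on it during $[0,T]$, divided by $T$. Fill rates are defined in the same way from product totals, divided by $\lambda_i$.

The first step moves the randomness of the batch model from demands to capacities.

**Proposition 1 (Poisson–gamma duality; see Section 2).** *Let $G_j$ be independent gamma variables with shapes $S_j$ and scale one. Then*
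$$\mathcal Y(\boldsymbol S)=\{\mathbf E[\boldsymbol z(\boldsymbol G)]:\ \boldsymbol z\text{ measurable},\ \boldsymbol z(\boldsymbol G)\in\mathcal Z(\boldsymbol\lambda,\boldsymbol G)\}.$$

### 3.2. The Best Network-Independent Guarantee

Fix one plant and an integer $s\ge1$, and let $G$ be gamma with shape $s$. In the following program, $\pi_\omega$ is the fraction of time spent in state $\omega$, and $\phi_\omega$ is the number of orders served in that state per period.
$$\begin{aligned}
\text{(L)}\qquad\alpha^*(s)=\max\ &\alpha\\
\text{s.t. }&\sum_{\omega}\min\{x\pi_\omega,\phi_\omega\}\ge\alpha\,\mathbf E[\min\{G,x\}]&&\forall x>0,\\
&\sum_{\omega'}\pi_{\omega'}Q(\omega',\omega)+\sum_{\omega':\,\nu(\omega')=\omega}\phi_{\omega'}=\phi_\omega&&\forall\omega,\\
&\sum_\omega\pi_\omega=1,\quad\boldsymbol\pi,\boldsymbol\phi\ge0,\quad\phi_\omega=0\text{ for }\omega\notin\Omega_+.
\end{aligned}$$
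We call the first two families the *service* and *balance* constraints. The program involves no information about the network.

**Theorem 1.** *Consider plants satisfying (A1) and (A2).*

*(i) For every network, every $\boldsymbol y\in\mathcal Y(\boldsymbol S)$, and all $0\le\alpha_j<\alpha_j^*(S_j)$, some online policy has flow exactly $\alpha_jy_{ij}$ on every link. In particular, if $\boldsymbol\beta$ satisfies (1), the fill rates $(\min_j\alpha_j)\boldsymbol\beta$ are attainable online.*

*(ii) For every plant and every $\alpha>\alpha^*(s)$, there is a network consisting of that plant and finitely many products, with targets $\boldsymbol\beta$ satisfying (1) at capacity $s$, in which no online policy attains $\alpha\boldsymbol\beta$.*

A plant can therefore be rated once, in isolation, and the rating remains valid in every network that contains it. Since the guarantee holds link by link, it also applies to nonnegative link-specific profits and to targets on the share of orders filled from nearby locations.

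### 3.3. Randomized Allocation Policy

Take a feasible solution of (L) with $\boldsymbol\pi>0$ and with $\boldsymbol\phi>0$ on $\Omega_+$. Put $r(\omega)=\phi_\omega/\pi_\omega$. Let $\xi$ be Bernoulli with mean $\alpha$, independent of $G$. As shown in Appendix A.2, the service constraints allow a state $\omega\sim\boldsymbol\pi$ to be coupled with $(\xi,G)$ so that
$$\mathbf E[\xi G\mid\omega]\le r(\omega).\tag{2}$$
Fix such a coupling at each plant. By Proposition 1, fix a rule $\boldsymbol z(\cdot)$ with $\mathbf E[\boldsymbol z(\boldsymbol G)]=\boldsymbol y$.

> **Gamma Reporting Policy**
>
> 1. When an order for product $i$ arrives, every plant $j$ independently draws a report $(\xi_j,G_j)$ from its conditional law given the plant's current state.
> 2. Assign the order to plant $j$ with probability $\xi_jz_{ij}(\boldsymbol G)/\lambda_i$. Reject it with the remaining probability.
> 3. While the network is in state $\boldsymbol\omega$, send dummy orders to plant $j$ at rate
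> $$r_j(\omega_j)-\mathbf E\Big[\xi_j\sum_iz_{ij}(\boldsymbol G)\,\Big|\,\boldsymbol\omega\Big].$$

Each assignment responds to the state of the entire network. Step 3 nevertheless makes the total order rate at a plant depend on its own state alone. The plants are therefore independent, and in steady state their reports have exactly the law required by Proposition 1.

### 3.4. An Application to Storable Capacity and Base Stocks

A *birth–death plant* has $K\ge1$ units, of which $h\in\{0,\dots,K\}$ await replenishment. Serving an order raises $h$ by one and requires $h<K$. Replenishment lowers $h$ by one at rate $d_h$, where $0<d_1\le\dots\le d_K$. Two cases are of particular interest.

- If $d_h=\mu$, the plant is a production line that can store $K$ units. The same model describes a make-to-order line whose backlog is capped at $K$.
- If $d_h=h$, the plant holds a base stock of $K$ with exponential lead times of mean one period.

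Choose thresholds $\infty=q_0>q_1>\dots>q_K=0$, with intervals $C_h=(q_{h+1},q_h]$, and numbers $u_0,\dots,u_K$, such that
$$u_h=\mathbf P(G\in C_h),\qquad d_{h+1}u_{h+1}=\mathbf E[G;\,G\in C_h],\qquad 0\le h<K.\tag{3}$$

**Theorem 2.** *For a birth–death plant, system (3) has a solution, obtainable by a one-dimensional search, and*
$$\alpha^*(s)=\frac1{1+u_K}.$$
*For such a plant, Theorem 1(i) also holds with $\alpha_j=\alpha_j^*(S_j)$, and without discarding capacity.*

The reports take a simple form. In state $h<K$, the plant reports $\xi=1$ and a gamma variable conditioned to lie in $C_h$. In state $K$, it reports $\xi=0$ and an unconditioned gamma variable.

From now on, $\alpha(s,K)$ denotes the optimal factor for the base-stock plant, $d_h=h$. For comparison, routing at the fixed rates $y_{ij}$ guarantees the factor $1-B(K,s)$, where $B(K,s)=(s^K/K!)\big/\sum_{h\le K}s^h/h!$ is the Erlang loss probability.

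**Example 1.** Let $s=1$ and $K=2$. System (3) reduces to $e^{q_1}=2+q_1$, so $q_1\approx1.146$ and $\alpha(1,2)\approx0.863$. Table 1 gives rounded solutions for other stock levels. The guarantees apply to a network of any size.

**Table 1. Worst-case relative loss for $s=1$**

| Base stock $K$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| State-independent, $B(K,1)$ | 0.5 | 0.2 | 0.0625 | 0.015 | 0.0031 |
| Optimal, $1-\alpha(1,K)$ | 0.5 | 0.137 | 0.0075 | $8.8\times10^{-6}$ | $7.8\times10^{-12}$ |

## 4. Capacity Configuration

In a base-stock network, the batch model bounds the attainable service from both sides. This remains true when lead times are not exponential.

**Proposition 2.** *Consider an initially full base-stock network with levels $\boldsymbol K$. Lead times are i.i.d. across all orders and plants, have mean one, and are independent of demand.*

*(i) For every $\boldsymbol y\in\mathcal Y(\boldsymbol S)$, the flows $\alpha(S_j,K_j)y_{ij}$ are attainable online.*

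*(ii) Any attainable fill rates satisfy (1) with capacities $\boldsymbol K$. This holds even for a planner who foresees all orders, provided that an order's lead time is unknown when it is assigned.*

The next theorem shows how quickly extra stock closes the gap. Logarithms are natural unless a base is shown.

**Theorem 3.** *Let $\theta=1+1/s$.*

*(i) For all $K\ge3s$,*
$$\exp(-12s\theta^K)<1-\alpha(s,K)\le\exp(-s\theta^K/30).$$
*Hence, for $0<\delta\le e^{-s}$, the least $K$ with $\alpha(s,K)\ge1-\delta$ is*
$$K(s,\delta)=\log_\theta\frac{\log(1/\delta)}{s}+O(s),\tag{4}$$
*with an absolute implied constant.*

*(ii) If $s\to\infty$, $k/\sqrt{s\log s}\to\infty$, and $k/s\to0$, then*
$$\log\frac1{1-\alpha(s,s+k)}\sim\Big(\frac{1+\sqrt5}2\Big)^2\frac{k^2}{2s}.$$

In regime (ii), Stirling's formula gives $\log(1/B(s+k,s))\sim k^2/(2s)$. Optimal routing thus divides the worst-case safety stock by the golden ratio. In regime (i) with $s$ fixed, the Erlang formula requires stock of order $\log(1/\delta)/\log\log(1/\delta)$, far more than (4).

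The targets can also be met in full, without a factor $1-\delta$.

**Corollary 1.** *In the setting of Proposition 2, suppose that stock has nonnegative linear cost and that $\beta_i\le1-\eta$ for all $i$, where $0<\eta<1$. Let $\boldsymbol S$ be a cheapest integer vector satisfying (1). Every base-stock vector that attains $\boldsymbol\beta$ costs at least as much as $\boldsymbol S$. Moreover, $\boldsymbol\beta$ is attainable online with*
$$K_j=O\Big(S_j\log\big(2+S_j^{-1}\log(1/\eta)\big)\Big)$$
*at the plants with $S_j\ge1$, and no stock elsewhere. With exponential lead times, the worst-case ratio of the optimal online cost to the cost of $\boldsymbol S$ is $\Theta(\log\log(1/\eta))$ as $\eta\to0$.*

## 5. Application: Sequential Orders within One Period

Now suppose that there is one period and no replenishment. Orders are assigned as they arrive, and flows are expected totals over the period. The set $\mathcal Y(\boldsymbol S)$ is then exactly what a planner with hindsight can achieve with capacities $\boldsymbol S$.

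**Theorem 4.** *(i) For every network and every $\boldsymbol y\in\mathcal Y(\boldsymbol S)$, an online policy with capacities $\boldsymbol K$ attains the flows $\alpha(S_j,K_j)y_{ij}$ within one period.*

*(ii) For all $s,K\ge1$, there is a single-plant instance with targets $\boldsymbol\beta$, attainable in hindsight with capacity $s$, for which no online policy with capacity $K$ attains $(1-e^{-12s\theta^K})\boldsymbol\beta$.*

Formula (4) therefore also gives the worst-case capacity needed to compensate for the lack of hindsight. For $s=1$ it reads $\log_2\log(1/\delta)+O(1)$. We do not claim that $\alpha(s,K)$ is the exact optimal factor for a single period.

## 6. Conclusion

For stationary Poisson orders of unit size, the worst-case gap between batch and real-time allocation is determined by the individual plants. Connecting them in a network does not enlarge it. For birth–death plants, (3) gives the gap exactly.

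The optimality statements concern the worst case, and a particular network may admit a better policy. We have not analyzed the cost of computing the rule $\boldsymbol z(\cdot)$. Time-varying product mixes and non-Poisson demand also remain open.

## Appendix. Technical Proofs

Write $F_s(x)=\mathbf P(G\le x)=\mathbf P(\mathrm{Poisson}(x)\ge s)$. Integration gives
$$\mathbf E[\min\{\mathrm{Poisson}(x),s\}]=\int_0^x(1-F_s(t))\,dt=\mathbf E[\min\{G,x\}].\tag{5}$$

### A.1. Proof of Proposition 1

We include a proof for completeness. Its forest calculation is related to Postnikov's (2009) volume formula for sums of simplices.

Both sets are convex and compact, being linear images of weakly compact convex sets of bounded functions. For $\boldsymbol w\in\mathbb R^{\mathcal E}$, let $V(\boldsymbol x,\boldsymbol c)=\max\{\boldsymbol w\cdot\boldsymbol z:\boldsymbol z\in\mathcal Z(\boldsymbol x,\boldsymbol c)\}$. Comparing support functions, it suffices to prove
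$$\mathbf E[V(\boldsymbol X,\boldsymbol S)]=\mathbf E[V(\boldsymbol\lambda,\boldsymbol G)].\tag{6}$$
By splitting plants, assume that $S_j=1$, so that each $G_j$ is exponential. By continuity, assume that $\boldsymbol w$ is generic, so that no basis has a zero nonbasic reduced cost.

After slack variables are added, the bases are the spanning forests with one root in each tree. Each node $v$ carries one basic variable $x_v$, which is its slack if it is a root and the flow to its parent otherwise. This variable equals the node's demand or capacity minus the sum of its children's variables. Let $n_i$ be the number of children of product $i$, and fix $0<\epsilon<1/|\mathcal I|$. We claim that the basis is primal feasible with probability
$$\prod_{i\text{ non-root}}\mathbf P(X_i=n_i)\prod_{i\text{ root}}\mathbf P(X_i\ge n_i)\tag{7}$$
for each of the right-hand sides $(\boldsymbol X+\epsilon\boldsymbol1,\boldsymbol1)$ and $(\boldsymbol\lambda,\boldsymbol G)$.

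For the first, let $k_v$ count the products in the subtree of $v$, including $v$ if it is a product. Work upward from the leaves. If $X_i=n_i$ for all products strictly below $v$, then $x_v=1-\epsilon k_v>0$ for a plant, and $x_v=X_v-n_v+\epsilon k_v$ for a product. Feasibility requires $x_v\ge0$. At a non-root product it also requires $x_v\le1$, because the parent has capacity one. These requirements give exactly the conditions in (7).

For the second, the change of variables $(G_j)\mapsto(x_j)$ is triangular with unit diagonal. Let $\sigma_i$ be the sum of $x_j$ over the children of product $i$. Feasibility means that $x_j\ge0$ for all plants and $\sigma_i\le\lambda_i$ for all products. Also,
$$\sum_jG_j=\sum_{j\text{ root}}x_j+\sum_{i\text{ root}}\sigma_i+\sum_{i\text{ non-root}}\lambda_i.$$
The integral of the density $e^{-\sum_jG_j}$ therefore factorizes. A root plant contributes $1$, a root product contributes $\mathbf P(X_i\ge n_i)$, and a non-root product contributes $e^{-\lambda_i}\lambda_i^{n_i}/n_i!$. This proves the claim.

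In both cases all basic variables are almost surely nonzero. Hence exactly one dual feasible basis is primal feasible, and by (7) the optimal basis has the same law in both cases. Let $p_i$ be its dual price for product $i$.

In the first case, setting $\epsilon=0$ gives $x_j=1$ at every plant. Adding one unit of demand at $i$ then raises the product variables and lowers the plant variables on the path from $i$ to its root, each by one. The basis stays feasible, so $V(\boldsymbol X+\boldsymbol e_i,\boldsymbol1)-V(\boldsymbol X,\boldsymbol1)=p_i$. The derivative of the left side of (6) in $\lambda_i$ is thus $\mathbf E[p_i]$. By nondegeneracy and dominated convergence, the right side has the same derivative. Both sides tend to zero as $\boldsymbol\lambda\to\boldsymbol0$, which proves (6). ∎

### A.2. Proof of Theorem 1

Let $N(\omega)$ be the number of orders that can be served consecutively from state $\omega$. It is finite by (A1), and $N(\nu(\omega))=N(\omega)-1$. Multiplying the balance constraints by $N(\omega)$ and summing gives $\sum_\omega\phi_\omega=\sum_\omega\pi_\omega(QN)(\omega)$. Thus the balanced pairs $(\boldsymbol\pi,\boldsymbol\phi)$ form a compact set, and the maximum in (L) is attained. Letting $x\to0$ shows that $\alpha^*\le1$.

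**Part (i).** Consider one plant and $\alpha<\alpha^*$. Offering it orders at rate one throughout $\Omega_+$ gives an irreducible chain, by (A2). This yields a balanced pair with $\boldsymbol\pi>0$ and with $\boldsymbol\phi>0$ on $\Omega_+$. Mix this pair with an optimal one, putting weight $\alpha/\alpha^*$ on the latter. The mixture is feasible with value $\alpha$ and has the same positivity. For $r=\phi/\pi$, the chain with order rates $r$ is irreducible and has stationary law $\boldsymbol\pi$.

We use Strassen's (1965) theorem in the following form. If nonnegative integrable variables $R,Z$ satisfy $\mathbf E[\min\{R,x\}]\ge\mathbf E[\min\{Z,x\}]$ for all $x>0$, they can be coupled so that $\mathbf E[Z\mid R]\le R$. The service constraints are this hypothesis for $R=r(\omega)$ and $Z=\xi G$. Given the coupled pair, independently draw $\omega$ conditional on $R$ and $(\xi,G)$ conditional on $Z$. This gives (2).

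The policy is well defined. Its assignment probabilities sum to at most one because $\sum_jz_{ij}\le\lambda_i$. A plant outside $\Omega_+$ has $r=0$, and so reports $\xi=0$ almost surely. The dummy rates are nonnegative because
$$\mathbf E\Big[\xi_j\sum_iz_{ij}(\boldsymbol G)\,\Big|\,\boldsymbol\omega\Big]\le\mathbf E[\xi_jG_j\mid\omega_j]\le r_j(\omega_j).$$

Only one plant changes state at a time, and its transition rates depend only on its own state. The network is therefore a product of independent irreducible chains, and its law converges to $\prod_j\boldsymbol\pi^j$. Under this law, the variables $\xi_j,G_j$, $j\in\mathcal J$, are mutually independent with their prescribed marginals. The flow on link $(i,j)$ is
$$\mathbf E[\xi_jz_{ij}(\boldsymbol G)]=\alpha_jy_{ij}.$$

**Part (ii).** Instance $n$ has $n^2$ products, each of rate $1/n$. Its targets are the batch fill rates obtained by serving products in index order. By (5), the first $k$ products together have target flow $\mathbf E[\min\{G,k/n\}]$.

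Suppose that some policy attains $\alpha$ times these targets. Let $\pi^T_\omega$ be the expected fraction of $[0,T]$ spent in state $\omega$. Let $T\phi^T_\omega$ be the expected number of real and dummy orders served there. By (A1), $\boldsymbol\phi^T$ is bounded for $T\ge1$. Entries into a state and exits from it differ in number by at most one, so any limit point $(\boldsymbol\pi,\boldsymbol\phi)$ is balanced.

Put $x=k/n$. The expected number of orders for the first $k$ products that find the plant in state $\omega$ is $xT\pi^T_\omega$. The expected number of them served there is therefore at most $T\min\{x\pi^T_\omega,\phi^T_\omega\}$. Hence the service constraints hold for $x=1/n,2/n,\dots,n$.

If such a policy existed for every $n$, compactness and continuity would give a feasible solution of (L) with value $\alpha$. This is impossible when $\alpha>\alpha^*$. ∎

### A.3. Proof of Theorem 2

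**Existence.** For $v\in[0,1]$, let $M(v)=\mathbf E[G;\,G>F_s^{-1}(1-v)]$. Extend $M$ to a continuous, strictly increasing function on $[0,\infty)$. Set $v_0=0$, $v_1=a$, and
$$v_{h+1}=v_h+\frac{M(v_h)-M(v_{h-1})}{d_h},\qquad1\le h<K.$$
Then $v_K$ is continuous in $a$. It equals zero at $a=0$ and is at least one at $a=1$. Choose $a>0$ with $v_K=1$. The sequence $(v_h)$ is strictly increasing, and the thresholds $q_h=F_s^{-1}(1-v_h)$ solve (3), whose last equation defines $u_K$.

**Feasibility.** Put $\alpha=1/(1+u_K)$ and $\pi_h=\alpha u_h$. For $h<K$, put $\phi_h=\alpha\mathbf E[G;G\in C_h]$. The balance constraints reduce to $\phi_h=d_{h+1}\pi_{h+1}$, which is (3). The service constraints follow by summing
$$\min\{x\pi_h,\phi_h\}\ge\alpha\,\mathbf E[\min\{G,x\};\,G\in C_h].$$
This solution already has the positivity required in A.2, so the factor $\alpha$ itself is attained.

**Optimality.** Let $(\alpha,\boldsymbol\pi,\boldsymbol\phi)$ now be any feasible solution, and put $e_m=\pi_m-\alpha u_m$. For every $h$ and $x$,
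$$x\sum_{m<h}\pi_m+\sum_{m>h}d_m\pi_m\ge\alpha\,\mathbf E[\min\{G,x\}].\tag{8}$$
For $0<h<K$, system (3) gives $\mathbf E[\min\{G,q_h\}]=q_h\sum_{m<h}u_m+\sum_{m>h}d_mu_m$. Use $x=q_h$ in (8) for these $h$. For $h=0$, let $x\to\infty$. For $h=K$, divide by $x$ and let $x\to0$. Writing $\tilde q_0=\tilde q_K=1$ and $\tilde q_h=q_h$ otherwise, we obtain
$$\tilde q_h\sum_{m<h}e_m+\sum_{m>h}d_me_m\ge0,\qquad0\le h\le K.\tag{9}$$

Let $d_0=0$ and $W_m=\sum_{h<m}w_h$. Define multipliers recursively by
$$w_0=1,\qquad w_{m+1}=\frac{d_{m+1}W_{m+1}-d_mW_m}{\tilde q_{m+1}}.$$
They are positive because $d_m$ is nondecreasing. Multiply (9) by $w_h$ and sum. The coefficient of $e_m$ is $\sum_{h>m}w_h\tilde q_h+d_mW_m$. By the recursion this does not depend on $m$, and it equals $d_KW_K>0$. Thus $\sum_me_m\ge0$, which says that $\alpha(1+u_K)\le1$.

**No discarding.** Let $A$ be the true number of units awaiting replenishment, and run the policy on a ledger $H\ge A$. A real order raises both numbers, while a dummy raises only $H$. When $H=A$, a replenishment lowers both. When $H>A$, replenishments lower only $A$, and a simulated clock of rate $d_H$ lowers $H$. The ledger has the required transition rates, and $H<K$ implies that a real unit is available. ∎

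### A.4. Proof of Proposition 2

**Part (i).** We use the following insensitivity theorem (Brumelle 1978, Zachary 2007). Suppose that entries occur at rate $r_h$ when $h$ entries are outstanding, and that they last for i.i.d. times of mean one. Let $\boldsymbol\pi$ be the stationary law for exponential durations. Start with $h\sim\boldsymbol\pi$ entries whose remaining times are independent draws from the stationary residual-life distribution. Then the number outstanding has law $\boldsymbol\pi$ at all times.

Start each plant's ledger independently in this way, using dummies. Give all later dummies simulated lead times, and apply the policy of Theorem 2 to the ledger counts. Each ledger's entry intensity depends only on its own count, and no two ledgers receive entries simultaneously. They therefore evolve independently. At every time, the expected service rate on link $(i,j)$ is $\alpha(S_j,K_j)y_{ij}$.

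**Part (ii).** Attach a potential lead time $L$ to every order, whether accepted or not. At time $t$, the orders whose potential lead times have not expired have independent Poisson counts with means at most $\lambda_i$. The accepted ones form an allocation $\boldsymbol D(t)$ within the capacities $\boldsymbol K$. Adding independent Poisson demand and conditioning on the totals shows that $\mathbf E[\boldsymbol D(t)]\in\mathcal Y(\boldsymbol K)$.

An order's assignment is independent of its own lead time. Hence the average of $\mathbf E[D_{ij}(t)]$ over $[0,T]$ differs from the expected assignment rate by at most $\lambda_iT^{-1}\int_0^T\mathbf E[(L-v)^+]\,dv$, which tends to zero. Since $\mathcal Y(\boldsymbol K)$ is convex and compact, every limit point of the assignment rates belongs to it. This gives (1). ∎

### A.5. Proof of Theorem 4

**Part (i).** Run the policy of A.4(i) during $[0,1)$, with all lead times equal to one. Every real order served is still on its ledger at the end, so plant $j$ serves at most $K_j$ orders.

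**Part (ii).** Let $\tau_h=h/(h+s)$ and $\Delta_h=\tau_{h+1}-\tau_h=s/((h+s)(h+s+1))$. Define
$$p_0=1,\qquad x_h=\frac se\Big(\frac{p_h\Delta_h}4\Big)^{1/s},\qquad p_{h+1}=\frac{p_hx_h\Delta_h}4.$$
The sequences $p_h$, $\Delta_h$, and $x_h$ are strictly decreasing, and $x_h\Delta_h<1/2$.

Take $K+1$ products whose cumulative rates, in priority order, are $x_K<\dots<x_0$. Let $\boldsymbol\beta$ be their hindsight fill rates under this priority. Call the leading products of total rate $x_h$ *class $h$*. By (5) and the bound $F_s(x)\le(ex/s)^s$, the expected hindsight loss of class $h$ is at most $x_hF_s(x_h)\le x_hp_h\Delta_h/4$.

Suppose that an online policy attains $(1-\delta)\boldsymbol\beta$, where $\delta\le p_K\Delta_K/4$. It then loses at most $x_hp_h\Delta_h/2$ class-$h$ orders in expectation, for each $h\le K$.

Let $A_h$ be the event that at least $h$ orders have been served by time $\tau_h$. Independently of $A_h$, a class-$h$ order arrives in $(\tau_h,\tau_{h+1}]$ with probability at least $\frac34x_h\Delta_h$. If both events occur, then either $A_{h+1}$ occurs or a class-$h$ order is lost. Thus $\mathbf P(A_h)\ge p_h$ implies
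$$\mathbf P(A_{h+1})\ge\big(\tfrac34-\tfrac12\big)p_hx_h\Delta_h=p_{h+1}.$$
By induction $\mathbf P(A_{K+1})>0$, contradicting the capacity $K$.

It remains to show that $p_K\Delta_K/4\ge e^{-12s\theta^K}$. We have $\log(4/\Delta_h)\le\log(8s)+2h/s$. Hence $\ell_h=\log(1/p_h)$ satisfies
$$\ell_{h+1}=\theta\ell_h+\log(e/s)+\theta\log(4/\Delta_h)\le\theta\ell_h+5.2+4h/s.$$
Since $\sum_{h\ge0}\theta^{-h-1}=s$ and $\sum_{h\ge0}h\theta^{-h-1}=s^2$, it follows that $\ell_K\le9.2s\theta^K$. Also, $\log(4/\Delta_K)\le2.1(s+K)\le2.1s\theta^K$. Adding the two bounds completes the proof. ∎

### A.6. Proof of Theorem 3

**Part (i).** The lower bound on $1-\alpha(s,K)$ follows by comparing the two parts of Theorem 4.

For the upper bound, let $T_h=\sum_{m=h}^Ku_m$. Poisson tail probabilities are log-concave in the threshold and equal one at threshold zero. Hence $F_{s+1}\le F_s^\theta$. By (3), for $h<K$,
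$$(h+1)T_{h+1}\le\mathbf E[G;G\le q_h]=sF_{s+1}(q_h)\le s\min\{1,T_h\}^\theta.$$
Iterating from $h=s$ gives
$$\log\frac1{u_h}\ge\log\frac1{T_h}\ge\sum_{m=s+1}^h\theta^{h-m}\log\frac ms,\qquad s<h\le K.\tag{10}$$
For $h=K\ge3s$, the terms with $2s<m\le3s$ contribute at least $s\theta^Ke^{-3}\log2\ge s\theta^K/30$. Since $1-\alpha(s,K)\le u_K$, the upper bound follows. The lower bound holds for every $K\ge1$, and $1/\log\theta\le2s$, so the two bounds give (4).

**Part (ii).** Write $K=s+k$, $g_h=\log(1/u_h)$, and $r_h=\mathbf E[G\mid G\in C_h]$. By (3),
$$g_{h+1}-g_h=\log\frac{h+1}s+\log\frac s{r_h}.\tag{11}$$
The ratios $u_{h+1}/u_h=r_h/(h+1)$ decrease, so $(u_h)$ is unimodal. Its maximum is at least $1/K$. Let $\varphi=(1+\sqrt5)/2$, the positive solution of $\varphi^2=1+\varphi$. It suffices to prove that $g_K\sim\varphi^2k^2/(2s)$.

*Lower bound on $g_K$.* Put $c=\log(eK\sqrt s)$. For large $s$ we have $K\le2s$, so (10) gives $g_h\ge(h-s)^2/(4s)$ for $h>s$. Choose $h_1=s+O(\sqrt{s\log s})$, with $h_1>s$, such that $g_h>c$ for all $h\ge h_1$. These indices lie beyond the mode, and so $F_s(q_h)\le Ku_h$ for $h_1\le h<K$.

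For $z\ge0$, the inequalities $s!\le e\sqrt s\,(s/e)^s$ and $e^{-z}-1+z\le z^2/2$ give
$$F_s(se^{-z})\ge\mathbf P(\mathrm{Poisson}(se^{-z})=s)\ge\frac{e^{-sz^2/2}}{e\sqrt s}.$$
Taking $z=\sqrt{2(g_h-c)/s}$ shows that $r_h\le q_h\le se^{-z}$. By (11),
$$g_{h+1}\ge g_h+\log\frac{h+1}s+\sqrt{2(g_h-c)/s}.$$
Fix $0<\gamma<\varphi$. For large $s$, induction yields $g_{h_1+n}\ge c+\gamma^2n^2/(2s)$. The induction step holds because, uniformly for $n\le k$,
$$(1-o(1))(n+2)+\gamma n\ge\gamma^2(n+\tfrac12).$$
Since $h_1-s=o(k)$, we obtain $g_K\ge(\gamma^2-o(1))k^2/(2s)$.

*Upper bound on $g_K$.* The lower bound implies $u_K=o(1/s)$. Also, $\sum_mu_m=1+u_K$ and $\sum_mmu_m=s$. Thus both $\sum_m(m-s+1)u_m$ and $\sum_m(s+1-m)u_m$ are at least $1-o(1)$. For large $s$, some $m\ge s$ and some $m\le s$ therefore have $u_m\ge1/(2(K+1)^2)$. By unimodality, $g_s=O(\log s)$.

For $t\ge0$ and $h<K$, Jensen's inequality gives
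$$u_he^{t(s-r_h)}\le\mathbf E[e^{t(s-G)}]\le e^{st^2/2}.$$
Optimizing over $t$ yields $r_h\ge s-\sqrt{2sg_h}$. Whenever $g_h<s/2$, (11) now implies
$$g_{h+1}\le g_h+\frac{h+1-s}s-\log\Big(1-\sqrt{2g_h/s}\Big).$$
Fix $\gamma>\varphi$, and choose $1\le n_0=O(\sqrt{s\log s})$ with $g_s\le\gamma^2n_0^2/(2s)$. For large $s$, induction yields $g_{s+n}\le\gamma^2(n+n_0)^2/(2s)=o(s)$ for all $n\le k$. The induction step holds because
$$n+1+(1+o(1))\gamma(n+n_0)\le\gamma^2(n+n_0).$$
Since $n_0=o(k)$, we obtain $g_K\le(\gamma^2+o(1))k^2/(2s)$. Letting $\gamma\to\varphi$ in both bounds proves the result. ∎

### A.7. Proof of Corollary 1

The lower bound on cost is Proposition 2(ii).

By Proposition 1, choose a rule $\boldsymbol z(\boldsymbol G)$ whose product totals $a_i$ have means $\beta_i\lambda_i$. Let $a_i'$ be the totals for an independent copy $\boldsymbol G'$. The vector $\boldsymbol G+\boldsymbol G'$ has shapes $2\boldsymbol S$. It can simultaneously supply each product $i$ with
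$$\min\{\lambda_i,a_i+a_i'\}\ge a_i+a_i'-a_ia_i'/\lambda_i.$$
Conditioning on $\boldsymbol G+\boldsymbol G'$ and applying Proposition 1 again, batch capacity $2\boldsymbol S$ attains the fill rates $\beta_i(2-\beta_i)\ge(1+\eta)\beta_i$.

By Theorem 3(i), stock of the stated order gives $\alpha(2S_j,K_j)\ge1-\eta/2$. Since $(1-\eta/2)(1+\eta)\ge1$, Proposition 2(i) then attains $\boldsymbol\beta$.

For tightness, let $\eta<1/e$, and let $K$ be the largest integer with $\alpha(1,K)<1-\eta$. Theorem 1(ii) supplies single-plant targets, all at most $1-\eta$, that satisfy (1) with $S=1$ but cannot be attained with $K$ units. They cannot be attained with fewer units either, since a larger plant can imitate a smaller one. By Theorem 3(i), $K=\log_2\log(1/\eta)+O(1)$. ∎
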